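\documentclass{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rob}{rob}

\title{The Robustness--Accuracy Trade-off Holds One Pair at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Tsipras, Santurkar, Engstrom, Turner and M\k{a}dry that, on their binary task, the robust accuracy of a classifier is at most $p/(1-p)$ times its standard error. Once the robust feature and the noise are fixed, only two samples remain possible. They have opposite labels and probabilities $p$ and $1-p$, and the adversary can exchange their inputs. A success under attack on one sample is therefore an ordinary mistake on the other, which gives the theorem. We also shorten the proof of the companion result on support vector machines.
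\end{abstract}

\section{Introduction}

A classifier that is accurate on natural inputs can often be fooled by small perturbations of them \citep{szegedy}. Training against such perturbations helps \citep{madry}, but it tends to lower the accuracy on unperturbed data. \citet{tsipras} proved that this loss can be forced by the data. They described a distribution on which the robust accuracy of \emph{every} classifier is bounded by a constant multiple of its standard error.

Their proof is an elementary computation, and it is the simplest earlier proof that we know of. It summarizes the classifier by four conditional probabilities and expands both accuracies in terms of them. It then passes to two auxiliary variables, and compares the resulting linear forms by multiplying one coefficient by $p^2/(1-p)^2$. The constant in the theorem appears only at the end of this algebra.

\paragraph{Our contributions.}
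We show that the computation can be dropped. We keep the attack of Tsipras et al., but we condition on the noise where they average over it. The distribution then splits into pairs of samples, and the trade-off can be read off each pair: its constant is the ratio of the two probabilities. The complete proof is one paragraph with one inequality between sums (Appendix~\ref{app:main}). It covers all classifiers and all parameters, gives the same constant, and relies on no earlier result.

Separately, we show that the non-robustness of the standard support vector machine (SVM), which Tsipras et al.\ prove by analyzing its weights, follows from the trade-off.

\section{On the Origin of the Trade-off}

A classifier is a measurable map $f:\R^{d+1}\to\{-1,+1\}$. For a random labeled sample $(x,y)$, its \emph{standard error} and its \emph{robust accuracy} at radius $\eps$ are
\[
\err(f)=\Pr[f(x)\neq y],\qquad
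\rob_\eps(f)=\Pr\big[f(x')=y\ \text{ whenever }\ \|x'-x\|_\infty\le\eps\big].
\]
Its standard accuracy is $1-\err(f)$.\footnote{We bound the event defining $\rob_\eps$ by a measurable event that contains it, so the reader may take outer probability in the definition.} The question we want to answer is:
\begin{center}
\emph{Which ordinary mistake pays for a given robustly correct prediction?}
\end{center}

\subsection{A robust success on one sample is a mistake on another}

\paragraph{The classification task.}
Fix $d\ge1$, $\eta\ge0$ and $\frac12\le p<1$. The distribution $\D$ of \citet{tsipras} has a uniform label $y\in\{-1,+1\}$. Given $y$, the features are independent, with
\[
\Pr[x_1=y\mid y]=p,\qquad \Pr[x_1=-y\mid y]=1-p,\qquad x_2,\dots,x_{d+1}\sim\N(\eta y,1).
\]
For small $\eta$, the feature $x_1$ is hard to perturb but occasionally wrong. The other features are easy to perturb, but their average predicts $y$ almost perfectly when $\eta\sqrt d$ is large.

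\paragraph{Samples come in pairs.}
Give each sample a partner by keeping $x_1$ and the noise terms $x_i-\eta y$, $i\ge2$, and reversing the label. The two inputs are at $\ell_\infty$ distance $2\eta$. If $\eps\ge 2\eta$, a classifier that is robustly correct on a sample must assign the same label to its partner, and so gets the partner wrong. Moreover, no sample is more than $p/(1-p)$ times as likely as its partner. Appendix~\ref{app:main} writes this out as a proof of the following theorem.

\begin{theorem}[Trade-off; Theorem 2.1 of \citealp{tsipras}]\label{thm:main}
Let $(x,y)\sim\D$ and $\eps\ge2\eta$. For every classifier $f$,
\[
\rob_\eps(f)\le\frac{p}{1-p}\,\err(f).
\]
In particular, standard accuracy $1-\delta$ or higher forces $\rob_\eps(f)\le\frac{p}{1-p}\,\delta$.
\end{theorem}

The pairing also explains why the constant is optimal when $\eps<1$. The classifier $\sign(x_1)$ is robustly correct on the member of each pair that has probability $p$, and wrong on the other member. It thus attains equality.

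\paragraph{On the strength of the adversary.}
Like the original proof, ours bounds the accuracy under one fixed attack that does not depend on $f$. It therefore applies to randomized classifiers too, even if their coins are hidden from the adversary: apply the bound for each value of the coins and average.

\subsection{The consequences for training}

For $\lambda>0$ and $\eps\ge0$, let $w^\eps$ be the unique minimizer of the strongly convex objective
\[
J_\eps(w)=L_\eps(w)+\frac\lambda2\|w\|_2^2,\qquad
L_\eps(w)=\E\big(1-yw^\top x+\eps\|w\|_1\big)_+,
\]
where $t_+=\max(t,0)$. The term $L_\eps$ is the expected worst-case hinge loss over perturbations of $\ell_\infty$ norm at most $\eps$. Hence $w^0$ is the standard soft-margin SVM and $w^\eps$ is its adversarially trained version. We identify $w$ with the classifier $\sign(w^\top x)$. In Appendix~\ref{app:svm} we prove the second theorem of Tsipras et al.\ in the following form.

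\begin{theorem}[Training; cf.\ Theorem 2.2 of \citealp{tsipras}]\label{thm:svm}
Suppose that $\eta\ge4/\sqrt d$, $p\le0.975$ and $\eps\ge2\eta$.
\begin{enumerate}
\item[(i)] If $\|w^0\|_2=1$, then $w^0$ has standard accuracy above $99\%$ and robust accuracy below $1\%$ at radius $\eps$.
\item[(ii)] If $\eps<2p-1$, then $w^\eps$ is a positive multiple of $e_1=(1,0,\dots,0)$. Its standard accuracy is then $p$, as is its robust accuracy at every radius below $1$. If $\eps\ge2p-1$, then $w^\eps=0$.
\end{enumerate}
\end{theorem}

The original analysis assumes that $\lambda$ is tuned to give an optimum of unit norm. That convention excludes the degenerate case $w^\eps=0$, which we have made explicit.

\section{Related work}

The distribution, both theorems and the attack are due to \citet{tsipras}. Their proof of Theorem~\ref{thm:main} and ours rest on the same fact, that the attack turns the Gaussian features of one class into those of the other. \citet{tramer} use this fact to prove a trade-off between $\ell_\infty$ and $\ell_1$ robustness on $\D$.

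Pairing nearby samples of opposite labels is the idea behind the optimal transport bounds of \citet{bhagoji} and \citet{pydi}, and is in the spirit of the two-point method of \citet{lecam}. Those bounds pair equal masses and control the robust error alone. \citet{bahmani} uses couplings to bound the unweighted sum of the standard and adversarial risks from below. We apply the pairing idea to unequal masses, whose ratio supplies the weight $p/(1-p)$.

Other work treats more general or related models. \citet{dohmatob} derives Gaussian-tail bounds on robust accuracy from transportation-cost inequalities. \citet{dobriban} use Gaussian isoperimetry to find optimal robust classifiers for Gaussian mixtures. \citet{balcan} extend the SVM analysis to more general robust and non-robust features.

\section{Conclusions and future directions}

The distribution $\D$ is a mixture of two-point distributions, each of which already satisfies the trade-off. Since the inequality is linear in the distribution, it passes to the mixture. The same argument applies to any mixture of nearby, oppositely labeled pairs with bounded odds. It would be interesting to measure how much of a real dataset can be covered by such pairs at the radii used in practice.

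\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $x=u+y\mu$ with $\mu=(0,\eta,\dots,\eta)$. The vector $u$ consists of $x_1$ and of noise independent of $(x_1,y)$. As $y$ is uniform, given $u$ the two labels have probabilities $p$ and $1-p$ in some order. The adversary can replace $x$ by $u-y\mu$, which is at distance $2\eta\le\eps$, and
\begin{align*}
\Pr[f(u-y\mu)=y\mid u]
&=\sum_{s=\pm1}\Pr[y=s\mid u]\;\ind\{f(u-s\mu)=s\}\\
&\le\frac{p}{1-p}\sum_{s=\pm1}\Pr[y=-s\mid u]\;\ind\{f(u-s\mu)=s\}
=\frac{p}{1-p}\,\Pr[f(x)\ne y\mid u].
\end{align*}
The last equality holds because $x=u-s\mu$ when $y=-s$. Averaging over $u$ gives the theorem. \qed

\section{Proof of Theorem~\ref{thm:svm}}\label{app:svm}

For (i), we show that the standard error is so small that Theorem~\ref{thm:main} rules out robustness. The comparison with the averaging classifier, and the removal of weights in (ii), are taken from \citet{tsipras}. Their lemmas on the symmetry and the size of the optimal weights are not needed.

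\paragraph{Standard training.}
Let $v=(0,1,\dots,1)/\sqrt d$, so that $yv^\top x\sim\N(\eta\sqrt d,1)$ with $\eta\sqrt d\ge4$. Let $\varphi$ be the standard normal density. Both $v$ and $w^0$ have unit norm, so optimality gives
\[
L_0(w^0)\le L_0(v)\le\int_0^\infty t\,\varphi(3+t)\,dt
\le\varphi(3)\int_0^\infty te^{-3t}\,dt=\frac{\varphi(3)}9<\frac1{2000},
\]
where we used $e^{9/2}>90$ and $\sqrt{2\pi}>5/2$.

Consider the margin $M=y\,(w^0)^\top x$. Given either value of $yx_1$, it is Gaussian, possibly with variance zero. Each of these values has probability at least $1/40$. Both conditional means are therefore positive, since otherwise Jensen's inequality would give $L_0(w^0)\ge1/40$. In particular $w^0\ne\pm e_1$, so the conditional variance is positive. Thus $M$ has a density $h$ with $h(t)\ge h(-t)$ for $t\ge0$, and
\[
L_0(w^0)=\int_0^\infty\big[(1+t)\,h(-t)+(1-t)_+\,h(t)\big]\,dt
\ge2\int_0^\infty h(-t)\,dt=2\err(w^0).
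\]
Hence $\err(w^0)<1/4000$. Since $p/(1-p)\le39$, Theorem~\ref{thm:main} gives $\rob_\eps(w^0)<39/4000<1\%$.

\paragraph{Adversarial training.}
By Jensen's inequality conditional on $(x_1,y)$, and because $\eps\ge\eta$,
\[
L_\eps(w)\ge\E\Big(1-w_1yx_1+\eps|w_1|+\sum_{i\ge2}\big(\eps|w_i|-\eta w_i\big)\Big)_+\ge L_\eps(w_1e_1).
\]
Replacing $w$ by $w_1e_1$ does not increase the norm either, so the unique minimizer $w^\eps$ is a multiple of $e_1$. For $|t|\le1$ we have $1-tyx_1+\eps|t|\ge0$, and so
\[
J_\eps(te_1)=1-(2p-1)t+\eps|t|+\frac\lambda2t^2.
\]
If $\eps\ge2p-1$, then $t=0$ is a local minimum, and by convexity $w^\eps=0$. If $\eps<2p-1$, the right derivative at $0$ is negative, and by convexity the minimizing $t$ is positive. The classifier is then $\sign(x_1)$. It is correct with probability $p$, and no perturbation of norm less than $1$ changes its output. \qed

\end{document}
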